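# THE PRICE OF POSITIVITY IN DENSITY ESTIMATION ON THE TORUS: MONOTONE ESTIMATORS AND THE SQUARE ROOT SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of a density from $N$ observations is said to have excess at most $c$ if no observation controls more than $(1+c)/N$ of its mass, and to be monotone if $c=0$. Linearity is not assumed. For mean integrated squared error on the $d$-dimensional torus, we prove that the Epanechnikov estimator is asymptotically minimax over $\{\int(\Delta f)^2\le L\}$, with the exact constant, among all estimators of excess $o(N^{d/(d+4)})$. For Sobolev smoothness $s>2$ we find the order of the minimax risk for every $c$. Monotone estimators cannot improve on the order $N^{-4/(d+4)}$ even in a model with $2d$ parameters. We then consider reproducing kernel penalties on the root density which are quadratic, vanish on constants and are finite on trigonometric polynomials. The square root substitution of Good and Gaskins is valid for all weights and samples exactly when taking absolute values does not increase the penalty. This is impossible for $d\ge2$. For $d=1$ it forces a supremum norm error of order at least $N^{-2/5}$ at one of two explicit smooth densities, however the weight is chosen.

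## 1. Introduction.

Throughout, $\Omega=\mathbb R^d/\mathbb Z^d$, and $x_1,\dots,x_N$ are independent observations from an unknown density $f$ on $\Omega$. We write $|z|$ for the distance from $z$ to $0$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\hat g(j)$ for Fourier coefficients. The Sobolev class $W(s,L)$ consists of the densities with
$$\|f\|_s^2=\sum_{j\in\mathbb Z^d}|2\pi j|^{2s}|\hat f(j)|^2\le L .$$
In particular $\|f\|_2^2=\int(\Delta f)^2$.

Good and Gaskins (1971) kept their penalized likelihood estimates nonnegative by writing $f=u^2$ and leaving the sign of $u$ free. De Montricher, Tapia and Thompson (1975) showed that this substitution gives the right answer for a first derivative penalty and can give the wrong one for a second derivative penalty. In the first case each observation contributes a positive function to $u$; in the second the contribution can change sign. A similar conflict is familiar for kernel estimators, where nonnegative kernels cannot exploit more than two derivatives.

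We ask whether the conflict belongs to these constructions or to density estimation itself. How accurate can an estimator be if observations act on it positively, and how much negative action is needed to do better?

An *estimator* is a measurable function $T(x;x_1,\dots,x_N)$ which is square integrable in $x$. Let $c\ge0$. We say that $T$ has *excess at most $c$* if for each $i$ there is a measurable $T_i$, not depending on $x_i$, such that for every sample
$$T_i\le T,\qquad \int (T-T_i)\,dx\le\frac{1+c}{N}. \tag{1.1}$$
Thus all but $(1+c)/N$ of the mass stays in place as $x_i$ ranges over $\Omega$. If $c=0$ we call $T$ *monotone*.

Histograms are monotone. A kernel estimator $N^{-1}\sum k(x-x_i)$ with $\int k=1$ and $k\ge-c$ has excess at most $c$. Any map which preserves order and mass, such as a nonlinear diffusion with these properties, gives a monotone estimator when applied to the empirical measure. If an estimator is a density, and adding the $N$th observation never multiplies its value anywhere by less than $1-(1+c)/N$, then (1.1) holds for that observation. Penalized likelihood supplies further nonlinear examples.

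**LEMMA 1.1.** *Let $\mathcal C$ be a cone of positive continuous functions, closed under maxima and minima. Let $\Phi:\mathcal C\to\mathbb R$ satisfy $\Phi(tv)=\Phi(v)$ for $t>0$ and*
$$\Phi(v\vee w)+\Phi(v\wedge w)\le\Phi(v)+\Phi(w).$$
*Let $N\ge2$. Suppose that for $n=N-1,N$ the functional $\sum_{i\le n}\log v(x_i)-\Phi(v)$ always has a unique maximizer $f_n$ among the densities in $\mathcal C$, measurable in the sample. Then $f_N$ is monotone.*

PROOF. As in Silverman (1982), $v_n=nf_n$ is the unique maximizer on $\mathcal C$ of $F_n(v)=\sum_{i\le n}\log v(x_i)-\int v-\Phi(v)$. The lattice argument of Topkis (1978) applies, since
$$F_N(v_N\vee v_{N-1})+F_{N-1}(v_N\wedge v_{N-1})\ge F_N(v_N)+F_{N-1}(v_{N-1}).$$
Hence $v_N\vee v_{N-1}=v_N$, that is, $f_N\ge(1-1/N)f_{N-1}$. Symmetry gives (1.1) for every $i$. ∎

First order penalties such as $\alpha\int|\nabla\log v|^r$ satisfy both conditions on $\Phi$.

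Our main object is
$$R_N(s,L,c)=\inf_T\sup_{f\in W(s,L)}E_f\|T-f\|^2,$$
where $T$ ranges over all estimators of excess at most $c$. Section 2 proves an information inequality for these estimators. Section 3 uses it to find the exact asymptotic value of $R_N(2,L,c)$ when $c=o(N^{d/(d+4)})$, and the order of $R_N(s,L,c)$ for $s>2$ and all $c$. For $d=1$ and $s>2$ the results include the following.

| Permitted excess | Order of the minimax risk |
|---|---|
| $0$ | $N^{-4/5}$ |
| a positive constant | $N^{-(4s+4)/(4s+7)}$ |
| $N^{1/(2s+1)}$ or more | $N^{-2s/(2s+1)}$ |

The last rate is the unrestricted one, and no excess of smaller order attains it.

Section 4 returns to the square root substitution. For quadratic roughness penalties its validity proves equivalent to an order preserving property of the unnormalized estimate. Normalization may destroy (1.1), so the barrier for these estimates is proved separately, and in the supremum norm only.

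We close with some remarks on earlier work. The rate $N^{-4/5}$ for nonnegative kernels goes back to Rosenblatt (1956), and the parabolic kernel to Bartlett (1963) and Epanechnikov (1969). Its optimality has been a statement about kernel estimators, as in the pointwise theorem of Sacks and Ylvisaker (1981). Among signed kernels it is inadmissible (Cline (1988)). The unrestricted minimax constant is due to Efroimovich and Pinsker (1982).

Nonnegativity of the estimate alone is no barrier; see Terrell and Scott (1980), Gajek (1986) and Giné and Sang (2010). Upper bounds for root density penalties were obtained by Klonias (1984) and, for the first Good–Gaskins estimate, by Eggermont and LaRiccia (1999). We know of no earlier lower bound for nonlinear estimators under (1.1).

The use of sines and cosines to localize a positive operator is due to Korovkin (1960). A deterministic analogue of our barrier is the theorem of Harten, Hyman and Lax (1976) on monotone difference schemes. Section 2 modifies the van Trees inequality (Gill and Levit (1995)) and uses Gaussian priors in the manner of Pinsker. Correlating an estimator with the scores of individual observations is also the basis of lower bounds under privacy constraints (Cai, Wang and Zhang (2021)).

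## 2. An information inequality for estimators of bounded excess.

Let $(e_l)$ list the functions $\sqrt2\cos(2\pi j\cdot x)$ and $\sqrt2\sin(2\pi j\cdot x)$, with one $j$ taken from each pair $\pm j\ne0$. If $e_l$ has frequency $j$ and $q$ is real and even, put $\omega_l=|2\pi j|$ and $q_l=\hat q(j)$.

In this section $q$ is a nonconstant, real, even trigonometric polynomial, and $p\ge q$ is an even continuous function. Put
$$F=\{l:q_l\neq0\},\qquad f_\theta=1+\sum_{l\in F}\theta_le_l,\qquad \Gamma=q(0)-\int p-c\int(p-q).$$

**LEMMA 2.1.** *Let $\psi\ge0$ be a Lipschitz function of compact support on $\mathbb R^F$ with $\int\psi^2=1$. Let $T$ have excess at most $c$. Suppose that $f_\theta\ge b>0$ and $E_\theta\|T-f_\theta\|^2\le\varepsilon^2$ on the support of $\psi$. Then*
$$\Gamma\le\varepsilon\left(I+N\|p\|^2/b\right)^{1/2},\qquad I=4\sum_{l\in F}q_l^2\int(\partial_l\psi)^2 .$$

PROOF. Give $\theta$ the density $\psi^2$, and let $E$ denote expectation over $\theta$ and the sample. Put
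$$t_l=\langle T,e_l\rangle,\qquad S_l=\sum_i\frac{e_l(x_i)}{f_\theta(x_i)},\qquad U_l=\frac{2\partial_l\psi}{\psi},\qquad \kappa_l=E\,t_lS_l,$$
with $\theta_l=U_l=0$ for $l\notin F$. We have $E_\theta S_l=0$ and $E_\theta S_l^2\le N/b$. It follows that
$$E(t_l-\theta_l)S_l=\kappa_l,\qquad EU_lS_l=0,\qquad \sum_l\kappa_l^2\le N\varepsilon^2/b.$$
The mean $E_\theta t_l$ is a polynomial in $\theta$, and $\partial_lE_\theta t_l=E_\theta t_lS_l$ for $l\in F$. For these $l$, integration by parts gives $E(t_l-\theta_l)U_l=1-\kappa_l$. Applying the Cauchy–Schwarz inequality to $\sum_lE(t_l-\theta_l)(q_lU_l+p_lS_l)$, we obtain
$$\sum_lq_l+\sum_l(p_l-q_l)\kappa_l\le\varepsilon\left(I+N\|p\|^2/b\right)^{1/2}. \tag{2.1}$$

We now use (1.1). Put $D_i=T-T_i\ge0$. Given $\theta$, the integrable variable $\langle T_i,e_l\rangle$ is independent of $x_i$. Therefore
$$\kappa_l=\sum_iE\,\frac{\langle D_i,e_l\rangle\, e_l(x_i)}{f_\theta(x_i)} .$$
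Define an even nonnegative measure $k$ on $\Omega$ by
$$\int g\,dk=\sum_iE\,\frac1{f_\theta(x_i)}\int D_i(x)\,\frac{g(x-x_i)+g(x_i-x)}2\,dx .$$
Its mass is at most $1+c$, because $E[1/f_\theta(x_i)]=1$. By the addition formula for the cosine, $\hat k(j)$ is, for $j\ne0$, the mean of the two numbers $\kappa_l$ of frequency $\pm j$. So $k$ has a square integrable density, and Parseval's identity yields
$$0\le\int(p-q)\,dk\le(1+c)\int(p-q)+\sum_l(p_l-q_l)\kappa_l .$$
Since $\sum_lq_l=q(0)-\int q$, the left side of (2.1) is at least $\Gamma$. ∎

For $p=q$ this is a form of the van Trees inequality. Condition (1.1) is what allows different weights on the score of the prior and the score of the data.

Next we choose the prior. Fix $s\ge2$ and put
$$A=\sum_l|q_l|\omega_l^s,\qquad \rho=\frac1A\Big(\max_l|q_l|\omega_l^s+\sum_l|q_l|\Big)\le2 .$$

**PROPOSITION 2.1.** *If $T$ has excess at most $c$ and $\Gamma\ge0$, then*
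$$\sup_{f_\theta\in W(s,L)}E_\theta\|T-f_\theta\|^2\ge\frac{\Gamma^2}{C\,(A^2/L+N\|p\|^2)}, \tag{2.2}$$
*where $C$ depends only on $d,s,L$. For each $\eta>0$ there is $\rho_0>0$, depending only on $\eta,d,s,L$, such that one may take $C=1+\eta$ when $\rho\le\rho_0$.*

PROOF. Let $0<\delta<1/2$ and $L'>0$. Let $\gamma$ be the density of independent centered Gaussian variables $\theta_l$, $l\in F$, with variances $\tau_l=L'|q_l|/(A\omega_l^s)$. Then
$$\sum\tau_l\omega_l^{2s}=L',\qquad \sum q_l^2/\tau_l=A^2/L'.$$
Consider the norm
$$G(\theta)=\max\{L^{-1/2}\|f_\theta\|_s,\ \delta^{-1}\|f_\theta-1\|_\infty\}.$$
If $G(\theta)\le1$, then $f_\theta\in W(s,L)$ and $f_\theta\ge1-\delta$. Put $\chi=\min\{1,(1-G)_+/\delta\}$, and take $\psi$ proportional to $\chi\sqrt\gamma$. We have $\int\chi^2\gamma\ge P$, where $P$ is the Gaussian probability of $\{G\le1-\delta\}$.

For a unit vector $(y_l)$,
$$\Big\|\sum q_ly_le_l\Big\|_s\le\rho A,\qquad \Big\|\sum q_ly_le_l\Big\|_\infty\le\Big(\sum q_l^2\Big)^{1/2}\le\rho A .$$
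Hence $2(\sum q_l^2(\partial_l\chi)^2)^{1/2}\le C_\delta\rho A$ almost everywhere, where $C_\delta$ depends only on $\delta$ and $L$. Since $2\partial_l(\chi\sqrt\gamma)=(2\partial_l\chi-\chi\theta_l/\tau_l)\sqrt\gamma$, the triangle inequality gives
$$\sqrt I\le P^{-1/2}A\,\big(L'^{-1/2}+C_\delta\rho\big). \tag{2.3}$$

It remains to bound $P$ from below. Under $\gamma$, the variable $\|f_\theta\|_s^2$ has mean $L'$ and variance at most $2L'^2\rho$. Morrey's inequality and the equivalence of Gaussian moments give
$$E_\gamma\|f_\theta-1\|_\infty^2\le C\Big(E_\gamma\int|\nabla f_\theta|^{2d}\Big)^{1/d}\le C\sum\tau_l\omega_l^2\le CL'\rho .$$
For the first assertion take $\delta=1/4$, and take $L'$ so small that $P\ge1/2$ by Markov's inequality. Then apply (2.3) and Lemma 2.1.

For the second take $L'=(1-2\delta)^2L$. With $\delta$ fixed, $P\to1$ as $\rho\to0$, uniformly in $q$. It suffices to choose first $\delta$ and then $\rho_0$ small. ∎

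## 3. The minimax risk of estimators of bounded excess.

For integers $n\ge1$ let $\varphi_n(z)=\prod_{k=1}^d\cos^{2n}(\pi z_k)$. Its Fourier coefficients form a product of centered binomial distributions, each of variance $n/2$. Thus they are nonnegative, sum to one, and satisfy
$$\sum_j\hat\varphi_n(j)|2\pi j|^2=2\pi^2dn,\qquad \sum_j\hat\varphi_n(j)|2\pi j|^r\le C_{r,d}\,n^{r/2}\quad(r>0). \tag{3.1}$$
From $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$ we also get
$$\varphi_n(z)\le e^{-\pi^2n|z|^2},\qquad \hat\varphi_n(j)\le\int\varphi_n\le(\pi n)^{-d/2}. \tag{3.2}$$

**LEMMA 3.1.** *Let $0<h\le1/2$, let $m,n\ge1$ be integers, and put*
$$B=(1-e^{-\pi^2nh^2})^{-1},\qquad p(z)=(1-|z|^2/h^2)_+,\qquad q=B\varphi_{m+n}-(B-1)\varphi_m .$$
*Then $q\le p$, and*
$$\Gamma\ge1-(1+c)\int p-cBm^{-d/2}. \tag{3.3}$$

PROOF. By (3.2) and the concavity of $t\mapsto1-e^{-t}$,
$$B(1-\varphi_n(z))\ge\min\{|z|^2/h^2,1\}.$$
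Since $q=\varphi_m\,(1-B(1-\varphi_n))$ and $0\le\varphi_m\le1$, we have $q\le p$. Finally $q(0)=1$ and $-\int q\le B\int\varphi_m\le Bm^{-d/2}$. ∎

If $v_d$ denotes the volume of the Euclidean unit ball, then
$$\int p=\frac{2v_dh^d}{d+2},\qquad \|p\|^2=\frac{8v_dh^d}{(d+2)(d+4)},\qquad \frac{\int z_1^2\,p}{\int p}=\frac{h^2}{d+4}. \tag{3.4}$$
The *Epanechnikov estimator* is the kernel estimator with kernel $p/\int p$.

**THEOREM 3.1.** *Fix $d\ge1$ and $L>0$. Let $0\le c_N=o(N^{d/(d+4)})$, and define $h=h_N$ by*
$$h^{d+4}=\frac{2d(d+2)(d+4)}{v_dLN}.$$
*Then, as $N\to\infty$,*
$$R_N(2,L,c_N)=(1+o(1))\,\frac{d+2}{2v_dNh^d}.$$
*The Epanechnikov estimator of bandwidth $h$, which is monotone, attains this value.*

PROOF. Let $k=p/\int p$. By (3.4), $0\le1-\hat k(j)\le h^2|2\pi j|^2/(2(d+4))$. The integrated variance of the estimator is at most $\|k\|^2/N$. Its risk on $W(2,L)$ is therefore at most
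$$\frac{Lh^4}{4(d+4)^2}+\frac{2(d+2)}{v_d(d+4)Nh^d}=\frac{d+2}{2v_dNh^d}.$$

For the lower bound fix $0<a<1$, and use Lemma 3.1 with
$$n=\lceil a/(\pi h)^2\rceil,\qquad m=\lceil a^2/(\pi h)^2\rceil .$$
Then $B\to(1-e^{-a})^{-1}$. Since $c_Nh^d\to0$, (3.3) shows that $\Gamma\to1$. By (3.1),
$$2\pi^2d\,(Bn+m)=\sum_lq_l\omega_l^2\le A\le2\pi^2d\,B(n+2m).$$
Thus $A$ has exact order $h^{-2}$, and
$$\limsup h^2A\le2d\beta,\qquad \beta=\frac{a+2a^2}{1-e^{-a}}\ge1 .$$

Moreover $\sum|q_l|\le2B=O(1)$. For $r=m$ and $r=m+n$, (3.1) and (3.2) give
$$\hat\varphi_r(j)|2\pi j|^2=\hat\varphi_r(j)^{1/2}\big(\hat\varphi_r(j)|2\pi j|^4\big)^{1/2}\le Cr^{1-d/4}=o(h^{-2}),$$
uniformly in $j$. Hence $\rho\to0$, and the constant in (2.2) may be taken to tend to one. By the choice of $h$,
$$\frac{4d^2}{Lh^4}+N\|p\|^2=\frac{(2d+8)\,v_dNh^d}{(d+2)(d+4)}=\frac{2v_dNh^d}{d+2}.$$
Consequently
$$\liminf\ \frac{2v_dNh^d}{d+2}\,R_N(2,L,c_N)\ge\beta^{-2}.$$
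Finally, $\beta\to1$ as $a\to0$. ∎

For $d=1$ the value in Theorem 3.1 is about $0.436\,L^{1/5}N^{-4/5}$. The unrestricted value of Efroimovich and Pinsker (1982) is
$$(5L)^{1/5}(2/(3\pi))^{4/5}N^{-4/5}\approx0.399\,L^{1/5}N^{-4/5}.$$
So monotonicity costs about nine percent. The unrestricted value is attained by a kernel with coefficients $(1-j^2/M^2)_+$, where $M\asymp N^{1/5}$, and that kernel has excess $O(N^{1/5})$. Hence $o$ cannot be replaced by $O$ in the theorem.

For smoother densities the cost is a power of $N$.

**THEOREM 3.2.** *Fix $d\ge1$, $s>2$ and $L>0$, and put $D=4s+6d+d^2$. Uniformly in $N\ge1$ and $c\ge0$,*
$$R_N(s,L,c)\asymp\max\Big\{N^{-2s/(2s+d)},\ \min\Big\{N^{-4/(d+4)},\ \big(N^{4(s+d)}c^{2d(s-2)}\big)^{-1/D}\Big\}\Big\}, \tag{3.5}$$
*where the last expression is $+\infty$ for $c=0$. This order is attained by an estimator which is always a probability density.*

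PROOF. Let $M$ be the point of $[1,N^{1/(2s+d)}]$ nearest to $(c^{d+4}N^2)^{1/D}$. Define $h$ by $h^{d+4}=M^{2s-4}/N$. Direct substitution shows that the right side of (3.5) equals
$$\frac1{Nh^d}=h^4M^{4-2s},$$
and that $Mh=(M^{2s+d}/N)^{1/(d+4)}\le1$. Also $h^2M^{d+2}=(M^D/N^2)^{1/(d+4)}$, so
$$c\le h^2M^{d+2}\ \text{ if }Mh<1,\qquad c\ge h^2M^{d+2}\ \text{ if }M>1. \tag{3.6}$$

*Lower bound.* Let $\Lambda\ge1$ be a large constant. Suppose first that $Mh\le1/(2\pi\Lambda)$, and use Lemma 3.1 with $m=n=\lceil\Lambda^2M^2\rceil$. Then $\pi^2nh^2\le1/2$, and so $B\le1/(nh^2)$. By (3.6),
$$(1+c)\int p\le C_d\big(h^d+(Mh)^{d+2}\big),\qquad cBn^{-d/2}\le\Lambda^{-d-2}.$$
We can therefore fix $\Lambda$, depending only on $d$, so that $\Gamma\ge1/2$. By (3.1),
$$A\le CBn^{s/2}\le CM^{s-2}h^{-2}.$$
Thus $A^2+N\|p\|^2\le CNh^d$, and (2.2) gives the required bound.

If $Mh>1/(2\pi\Lambda)$, then $M\asymp N^{1/(2s+d)}$ and $Nh^d\asymp N^{2s/(2s+d)}$. Take $p=q=\varphi_n$ with $n=\lceil N^{2/(2s+d)}\rceil$. Then $\Gamma\ge1-\pi^{-1/2}$ and
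$$A^2+N\|p\|^2\le C(n^s+Nn^{-d/2})\le CN^{2s/(2s+d)},$$
so (2.2) again suffices.

*Upper bound.* For $1\le M'\le M$ define a kernel by
$$\hat k(j)=1\quad(|j|<M'),\qquad \hat k(j)=e^{-h^2|j|^2}\quad(|j|\ge M').$$
It is a periodized Gaussian plus a trigonometric polynomial whose coefficients lie in $[0,h^2|j|^2]$. Hence $k\ge-C_0h^2M'^{\,d+2}$ for a constant $C_0\ge1$, and $k\ge0$ if $M'=1$.

Choose $M'=\max\{1,M/C_0\}$. By (3.6) we have $k\ge-c$, so the kernel estimator $T$ has excess at most $c$. Its risk is at most
$$Lh^4M'^{\,4-2s}+C(M'^{\,d}+h^{-d})/N\le C/(Nh^d).$$

Now replace $T$ by its $L^2$ projection on the set of densities, which does not increase the error (Gajek (1986)). The projection is $(T-\tau)_+$, where the constant $\tau$ makes the integral one and is continuous in the sample. Let $\tau_i$ be the maximum of $\tau$ over $x_i$, the other observations being fixed.

The function $(T_i-\tau_i)_+$ does not depend on $x_i$ and lies below $(T-\tau)_+$. At a maximizing value of $x_i$,
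$$\int(T_i-\tau_i)_+\ge\int(T-\tau)_+-\int(T-T_i)\ge1-\frac{1+c}N .$$
So the projection also has excess at most $c$. ∎

In particular, an estimator which attains the unrestricted rate for some $s>2$ must have excess of order at least $N^{d/(2s+d)}$. At the other extreme, the barrier for monotone estimators is already present in a parametric model.

**THEOREM 3.3.** *Let $\mathcal F$ consist of the densities*
$$1+\sum_{k=1}^d(a_k\cos2\pi z_k+b_k\sin2\pi z_k)$$
*with $(a,b)$ in a fixed neighborhood of $0$ in $\mathbb R^{2d}$. There is $C<\infty$ such that, for every $N$ and every monotone estimator $T$,*
$$\sup_{f\in\mathcal F}E_f\|T-f\|^2\ge N^{-4/(d+4)}/C .$$

PROOF. Take $h=N^{-1/(d+4)}/4$, take $p$ as in Lemma 3.1, and put
$$q(z)=1-\frac1{8h^2}\sum_k(1-\cos2\pi z_k).$$
Since $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$, we have $q\le p$. Also $\Gamma=1-\int p\ge1/2$ and $A\le Ch^{-2}$. Apply (2.2) with $s=2$ and with $L$ so small that every $f_\theta\in W(2,L)$ belongs to $\mathcal F$. ∎

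## 4. The square root substitution of Good and Gaskins.

By a *quadratic roughness penalty* we mean a nonnegative quadratic form $Q$ on a linear space $H$ of continuous real functions on $\Omega$, subject to two conditions:

- $H$ contains the trigonometric polynomials, and $Q(1)=0$.
- $H$ is a reproducing kernel Hilbert space under $Q(u)+\|u\|^2$.

Neither locality nor translation invariance is required. The periodic versions of both Good–Gaskins penalties qualify when $d=1$, as does $\|u\|_s^2$ for $s>d/2$. We write $Q(u,g)$ for the bilinear form, and $Q_\lambda(u)=Q(u)+\lambda\|u\|^2$ for $\lambda>0$.

Let $G_\lambda$ be the reproducing kernel for $Q_\lambda$. It is also the kernel of the resolvent of the self-adjoint operator associated with $Q$. By uniform boundedness, $G_1(x,x)$ is bounded. The embedding of $H$ in $L^2$ is therefore Hilbert–Schmidt, and the eigenvalues $\mu_n$ of that operator satisfy
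$$\sum_n(1+\mu_n)^{-1}<\infty. \tag{4.1}$$

Given a weight $\alpha>0$, consider the problem
$$\text{maximize }\ \sum_i\log u(x_i)^2-\alpha Q(u)\quad\text{subject to }\ u\in H,\ \|u\|=1,\ u\ge0, \tag{4.2}$$
and the problem obtained by leaving the sign free:
$$\text{maximize }\ \sum_i\log u(x_i)^2-\alpha Q(u)\quad\text{subject to }\ u\in H,\ \|u\|=1. \tag{4.3}$$
Both have solutions, since maximizing sequences are bounded in $H$ and the embedding is compact. The square of a solution of (4.2) is a maximum penalized likelihood estimate. We call the substitution *valid* for $Q$ if, for every $\alpha>0$ and every sample of every size, (4.3) has a solution $u$ such that $|u|$ solves (4.2).

**THEOREM 4.1.** *For a quadratic roughness penalty the following are equivalent.*

(i) *The substitution is valid.*

(ii) *If $u\in H$, then $|u|\in H$ and $Q(|u|)\le Q(u)$.*

(iii) *$G_\lambda\ge0$ for every $\lambda>0$.*

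(iv) *For every $\lambda>0$, the maximizer of $\sum_i\log w(x_i)^2-Q_\lambda(w)$ subject to $w(x_i)\ge0$ decreases nowhere when an observation is added to a sample, possibly empty.*

PROOF. The equivalence of (ii) and (iii) is the first criterion of Beurling and Deny (1958); see Davies (1989), Theorem 1.3.2. It states that a closed, densely defined, nonnegative form satisfies (ii) exactly when its resolvents preserve positivity. That (ii) implies (i) is Lemma 3.1 of de Montricher, Tapia and Thompson (1975): replacing $u$ by $|u|$ does not lower the objective.

Assume (i). Fix $x$ and $\lambda$, and put $g=G_\lambda(\cdot,x)$ and $\alpha=\|g\|^2/g(x)$. The maximizers of $\log u(x)^2-\alpha Q_\lambda(u)$ on $H$ are $\pm u$, where $u=g/\|g\|$. They have norm one, so they are exactly the solutions of (4.3) for the single observation $x$. Thus $w=|u|$ solves (4.2).

The negative part $u_-=(w-u)/2$ belongs to $H$ and vanishes at $x$. Hence $Q_\lambda(u,u_-)=0$, and
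$$Q(w,u_-)=Q(u,u_-)+2Q(u_-)\ge\lambda\|u_-\|^2 .$$
Suppose $u_-\ne0$. For small $t>0$ the function $w-tu_-$ is nonnegative, agrees with $w$ at $x$, and has smaller penalty and smaller norm. Adding a positive constant restores the norm, leaves the penalty unchanged and raises the likelihood. This contradicts the optimality of $w$, so (iii) holds.

The maximizer in (iv) exists and is unique by Proposition 2.1 of de Montricher, Tapia and Thompson (1975). It satisfies $Q_\lambda(w,g)=\sum g(x_i)/w(x_i)$ for all $g\in H$. It is zero for the empty sample, and a positive multiple of $G_\lambda(\cdot,x)$ for one observation $x$. So (iv) implies (iii).

Finally assume (ii). Let $w'$ be the maximizer after an observation $y$ is added, and put $z=w-w'$. Since $4Q(z_+,z_-)=Q(|z|)-Q(z)\le0$,
$$Q_\lambda(z_+)\le Q_\lambda(z,z_+)=\sum_iz_+(x_i)\Big(\frac1{w(x_i)}-\frac1{w'(x_i)}\Big)-\frac{z_+(y)}{w'(y)}\le0 .$$
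Hence $z_+=0$, which is (iv). ∎

Suppose from now on that the substitution is valid. Since $Q(1)=0$, the function $K_\lambda=\lambda G_\lambda$ is a symmetric Markov kernel. We use the same symbol for its operator. The spectral theorem gives
$$0\le\mathcal D_\lambda(g):=\langle g,g-K_\lambda g\rangle\le\min\{Q(g)/\lambda,\ \|g\|^2\}. \tag{4.4}$$
The inequality $1-\cos2\pi t\ge8t^2$ gives
$$\iint K_\lambda(x,y)|x-y|^2\,dx\,dy\le\frac18\sum_{k=1}^d\big[\mathcal D_\lambda(\cos2\pi z_k)+\mathcal D_\lambda(\sin2\pi z_k)\big]. \tag{4.5}$$

**THEOREM 4.2.** *If $d\ge2$, the substitution is not valid for any quadratic roughness penalty.*

PROOF. Suppose it is valid. By (4.4) and (4.5), at least half the mass of $K_\lambda$ lies in $\{|x-y|\le C\lambda^{-1/2}\}$. This set has measure $O(\lambda^{-d/2})$. By the Cauchy–Schwarz inequality,
$$\sum_n(\lambda+\mu_n)^{-2}=\lambda^{-2}\iint K_\lambda^2\ge\lambda^{d/2-2}/C\qquad(\lambda\ge1).$$
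Integrate over $\lambda\ge1$. The left side gives the finite sum (4.1), while the right side diverges for $d\ge2$. ∎

On the circle the substitution is valid for $Q(u)=\int u'^2$. Our last theorem limits every penalty for which it is valid, even if the weight is chosen with knowledge of both the sample and the true density. Put
$$f_1(x)=\tfrac29(2+\cos2\pi x)^2,\qquad f_2(x)=\tfrac29(2+\sin2\pi x)^2 .$$

**THEOREM 4.3.** *Let $d=1$. There are an absolute constant $a_0>0$ and a sequence $\eta_N\to0$ with the following property. For every $N$, and every quadratic roughness penalty for which the substitution is valid, there is $f\in\{f_1,f_2\}$ such that, with probability at least $1-\eta_N$ under $f$,*
$$\|w^2-f\|_\infty\ge a_0N^{-2/5}$$
*for all $\alpha>0$ and all solutions $w$ of (4.2).*

PROOF. Put $u_k=\sqrt{f_k}$, so that $1/3\le u_k\le2$. Let $\varepsilon=aN^{-2/5}$, where $a\in(0,1)$ will be fixed at the end. We may assume that $N$ is large. All other constants below are absolute, and all limits are uniform in $Q$.

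*Step 1: accuracy requires weak smoothing.* By Theorem 4.1(ii), a solution $w$ of (4.2) also solves (4.3). So there is a multiplier $\nu$ with
$$\alpha Q(w,g)+\nu\langle w,g\rangle=\sum_i\frac{g(x_i)}{w(x_i)}\qquad(g\in H). \tag{4.6}$$
Taking $g=1$ and $g=w$ gives
$$\nu\int w=\sum_i\frac1{w(x_i)},\qquad \alpha Q(w)=N-\nu.$$
In particular $\nu>0$. Put $\lambda=\nu/\alpha$.

Let $u$ be $u_1$ or $u_2$, and suppose that
$$\|w-u\|_\infty\le\varepsilon,\qquad\Big|\frac1N\sum_i\frac1{u(x_i)}-\int u\Big|\le\varepsilon. \tag{4.7}$$
Then $\nu/N=1+O(\varepsilon)$, so $Q(w)/\lambda=(N-\nu)/\nu=O(\varepsilon)$. By (4.4),
$$\mathcal D_\lambda(u)\le2\mathcal D_\lambda(w)+2\varepsilon^2\le C_1\varepsilon. \tag{4.8}$$

The null space of $Q$ consists of the constants. Indeed, if $Q(g)=0$, then $Q(|g-t|)=0$ for all real $t$. For nonconstant $g$ these functions span an infinite dimensional space, contrary to (4.1).

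It follows that $\mathcal D_\lambda(u_k)$ decreases strictly and continuously from $1/9$ to $0$ as $\lambda$ runs from $0$ to $\infty$. Define $\lambda_k$ by $\mathcal D_{\lambda_k}(u_k)=C_1\varepsilon$. Choose the index $k$ with the larger $\lambda_k$, and write
$$f=f_k,\qquad u=u_k,\qquad \lambda_*=\lambda_k,\qquad K=K_{\lambda_*}.$$
These choices do not depend on the sample. By (4.8), condition (4.7) implies $\lambda\ge\lambda_*$. Since $\mathcal D_{\lambda_*}$ is at most $C_1\varepsilon$ at both $u_1$ and $u_2$, (4.5) gives
$$\iint K(x,y)|x-y|\,dx\,dy\le C_2\sqrt\varepsilon. \tag{4.9}$$

*Step 2: accuracy requires a fixed linear statistic to be small.* Let the sample come from $f$, and put
$$\xi(x)=\frac1N\sum_i\frac{K(x,x_i)}{u(x_i)}-Ku(x).$$
This has mean zero. Taking $g=K(x,\cdot)$ in (4.6) yields
$$\frac1N\sum_i\frac{K(x,x_i)}{w(x_i)}=\frac\nu N\big[(1-t)Kw(x)+tw(x)\big],\qquad t=\lambda_*/\lambda .$$
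Under (4.7) we have $0<t\le1$, and the right side is $(1-t)Ku+tu+O(\varepsilon)$. Because $K\ge0$, replacing $w(x_i)$ by $u(x_i)$ changes the left side by a factor $1+O(\varepsilon)$. Thus
$$\|\xi-t(u-Ku)\|_\infty\le C_3\varepsilon .$$

Let $e$ be the unit vector in the direction of $u-Ku$. Then $E\langle\xi,e\rangle^2\le\|Ke\|^2/N\le1/N$. Since $N\varepsilon^2\to\infty$, both $|\langle\xi,e\rangle|\le\varepsilon$ and the second condition of (4.7) hold with probability tending to one. On that event, if any solution $w$ for any weight satisfies $\|w-u\|_\infty\le\varepsilon$, then
$$\|\xi\|^2\le(C_3+1)^2a^2N^{-4/5}. \tag{4.10}$$

*Step 3: this statistic is large.* Let $n=\lfloor1/(2C_2\sqrt\varepsilon)\rfloor$. A uniformly rotated partition of the circle into $n$ equal arcs separates $x$ from $y$ with probability at most $n|x-y|$. By (4.9), for some such partition the $L^2$-normalized indicators $g_1,\dots,g_n$ satisfy $\sum_r\langle g_r,Kg_r\rangle\ge n/2$. Hence $\sum_r\|Kg_r\|^2\ge n/4$.

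The vectors $V_i=(Kg_r(x_i)/u(x_i))_{r\le n}$ are independent and identically distributed, with $|V_i|^2\le9n$ and $|EV_i|\le1$. Their second moment matrix has entries $\langle Kg_r,Kg_{r'}\rangle$ and is dominated by the identity. Their covariance matrix $\Sigma$ therefore satisfies
$$\operatorname{tr}\Sigma\ge n/4-1,\qquad \operatorname{tr}\Sigma^2\le n.$$

Put $Z=N^{-1}\sum_i(V_i-EV_i)$, whose coordinates are $\langle\xi,g_r\rangle$. The variable $N|Z|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2n+Cn^2/N$. By Chebyshev's inequality, with probability tending to one,
$$\|\xi\|^2\ge|Z|^2\ge\frac n{8N}\ge\frac{N^{-4/5}}{32C_2\sqrt a}.$$

For a sufficiently small absolute constant $a$ this contradicts (4.10). So, with probability tending to one, every solution for every weight has $\|w-u\|_\infty>\varepsilon$. Since $|w^2-f|\ge|w-u|/3$, we may take $a_0=a/3$. ∎
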